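\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BiLap}[1]{\mathcal{B}\{#1\}}

\title{A Short Proof of Exactly-Tight Composition\\ for Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chourasia, Javaid and Sikdar used Laplace transforms to derive a recursion for the best possible guarantee on an adaptive composition of $(\eps_l,\del_l)$-differentially private mechanisms. We prove this theorem directly from the definition of differential privacy. The proof consists of an inequality between real numbers, obtained by clipping two weights, and one integration over the past outputs. It needs no transform, no simulation by randomized response and no composition theorem for dominating pairs. It covers arbitrary measurable output spaces and all parameter values, and the same calculation shows tightness. We also give short proofs of their identity between R\'enyi divergence and the privacy profile, and of their convolution formula for profiles, to which we add a missing term.
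\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dwork} limits how well an observer can tell two neighboring datasets apart from the output of an algorithm. A dataset is usually queried many times, and each query may depend on the earlier answers. Composition theorems say how much privacy remains at the end.

When all that is known about round $l$ is that it is $(\eps_l,\del_l)$-DP, there is an exact answer. Kairouz, Oh and Viswanath~\cite{kov} found it for equal parameters, and Murtagh and Vadhan~\cite{mv} for general ones. Chourasia, Javaid and Sikdar~\cite[Theorem~4.6]{cjs}, as the main application of their Laplace transform interpretation of DP, expressed it as a recursion. After $k$ adaptive rounds the output is $(t,\del^{\otimes k}(t))$-DP for every $t$, where $\del^{\otimes 0}(t)=[1-e^t]_+$ and
\begin{equation}\label{eq:rec}
\del^{\otimes l}(t)=\del_l+\frac{1-\del_l}{e^{\eps_l}+1}
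\Big[e^{\eps_l}\,\del^{\otimes l-1}(t-\eps_l)+\del^{\otimes l-1}(t+\eps_l)\Big].
\end{equation}

The proofs we know of all compare the given mechanisms with randomized response. They show that it is the worst case for one round, show that this comparison survives adaptive composition, and then compute the privacy of a product of randomized responses. In this paper we show directly that the privacy profiles of the \emph{actual} transcripts satisfy~\eqref{eq:rec} with ``$\le$'' in place of ``$=$''. Our results are as follows.

\begin{enumerate}
\item We rewrite $(\eps,\del)$-DP as a lower bound on every weighted sum of the two error probabilities of a test (Lemma~\ref{lem:clip}). The bound is a sum of two minima, and its proof is a non-negative combination of the two inequalities that define DP.

\item We take the weights to be the likelihoods of the past outputs, and integrate. The two minima become the two shifted terms of~\eqref{eq:rec}. This proves the composition theorem at full strength, including tightness for all $t\in\R$ (Theorem~\ref{thm:main}).

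\item The derivation in~\cite{cjs} rests on two identities, Theorems~3.3 and~4.2 there. Our proof uses neither, but each also follows by integrating a scalar identity (Theorems~\ref{thm:laplace} and~\ref{thm:conv}). The second needs an extra term when the privacy loss can be infinite. This answers the question about absolute continuity in~\cite[Remark~4.3]{cjs}.
\end{enumerate}

\textbf{Related work:} The composition bound is known, and our contribution is its proof. The argument in~\cite{kov} uses Blackwell's theorem~\cite{blackwell} to simulate any DP mechanism from randomized response, and the recent extension by Cadir, Najib and Shkel~\cite{cns} does likewise. Murtagh and Vadhan~\cite{mv} construct the simulator explicitly, and Steinke~\cite[Corollary~24]{steinke} presents it as a mixture decomposition. Simulation can be avoided by using the general composition theorems for trade-off functions, due to Dong, Roth and Su~\cite{drs}, or for dominating pairs, due to Zhu, Dong and Wang~\cite{zdw}. That route is the closest to ours, and we take from it the idea of conditioning on the past outputs. Section~\ref{sec:compare} compares the two.

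The other ingredients also have precedents. Reading DP as two linear constraints on testing errors goes back to Wasserman and Zhou~\cite{wz} and to~\cite{kov}. Weighted testing error, or Bayes risk, is classical~\cite{lv}, and Kaissis et al.~\cite{kaissis} use it to compare private mechanisms. Truncations of the form $\min\{a,e^\eps b\}$ underlie the simulator of~\cite{mv}, where they act on densities; we apply them to two weights. Recursions for worst-case adaptive privacy loss appear in the work of Dong, Durfee and Rogers~\cite{ddr} on exponential mechanisms and of Regehr et al.~\cite{regehr} on privacy filters.

\textbf{Paper structure:} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:clip} proves the scalar inequality, and Section~\ref{sec:comp} deduces the composition theorem. Section~\ref{sec:identities} states the two further identities, whose proofs are in the appendix.

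\section{Preliminaries}\label{sec:prelim}

Output spaces are arbitrary measurable spaces, all sets considered are measurable, and $[x]_+=\max\{x,0\}$. We write $p,q$ for the densities of distributions $P,Q$ with respect to a common $\sigma$-finite measure $\mu$, such as $P+Q$. Neither distribution needs to be absolutely continuous with respect to the other.

\subsection{Background on Differential Privacy}

\begin{definition}[Differential privacy and privacy profiles~\cite{dwork,bbg}]
Let $\eps\ge0$ and $\del\in[0,1]$. A pair of distributions $(P,Q)$ is \emph{$(\eps,\del)$-DP} if, for all sets $S$,
\begin{equation}\label{eq:dp}
P(S)\le e^\eps Q(S)+\del\qquad\text{and}\qquad Q(S)\le e^\eps P(S)+\del .
\end{equation}
A mechanism is $(\eps,\del)$-DP if its output distributions on any two neighboring datasets form such a pair. The \emph{privacy profile} of a pair is
\[
\del_{P|Q}(t):=\sup_S\,\big[P(S)-e^tQ(S)\big],\qquad t\in\R .
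\]
\end{definition}

\begin{definition}[Adaptive composition]\label{def:adaptive}
Let $\Omega_1,\dots,\Omega_k$ be output spaces. Put $H_l=\Omega_1\times\dots\times\Omega_l$, and let $H_0$ be a single point. Round $l$ is a pair of Markov kernels $h\mapsto P_l^h$ and $h\mapsto Q_l^h$ from $H_{l-1}$ to $\Omega_l$. It is \emph{$(\eps_l,\del_l)$-DP} if $(P_l^h,Q_l^h)$ is $(\eps_l,\del_l)$-DP for every history $h$. The transcript distribution $P_{1:l}$ on $H_l$ is given by
\[
P_{1:l}(S)=\int P_l^h(S_h)\,P_{1:l-1}(\mathrm{d}h),\qquad S_h:=\{y:(h,y)\in S\},
\]
and $Q_{1:l}$ is defined in the same way.
\end{definition}

\begin{remark}
This model lets an adversary choose both the mechanism and the neighboring datasets from the history. The adversary's own coins can be included as extra $(0,0)$-DP rounds, which leave the curve in~\eqref{eq:rec} unchanged.
\end{remark}

\subsection{Background on Bayes Risk}

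A test that answers ``$P$'' on a set $S$ has error probabilities $P(S^c)$ and $Q(S)$. Their least weighted sum, with weights $1$ and $e^t$, is the (unnormalized) \emph{Bayes risk}
\begin{equation}\label{eq:risk}
m_{P|Q}(t):=\inf_S\,\big[P(S^c)+e^tQ(S)\big]=1-\del_{P|Q}(t)=\int\min\{p,e^tq\}\dd\mu .
\end{equation}
The last equality holds because $p\mathbf 1_{S^c}+e^tq\mathbf 1_S\ge\min\{p,e^tq\}$ pointwise, with equality for $S=\{p>e^tq\}$.

\section{A Bayes Risk Expression of Differential Privacy}\label{sec:clip}

The definition of DP bounds the weighted error when the ratio of the weights is $e^{\eps}$ or $e^{-\eps}$. Averaging these two bounds covers every ratio in between. Any other ratio can be brought into this range by lowering the larger weight.

\begin{lemma}[Clipping the weights]\label{lem:clip}
Let $(P,Q)$ be $(\eps,\del)$-DP, and put $r=e^\eps$ and $c=(1-\del)/(1+r)$. For every set $S$ and all $a,b\ge0$,
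\begin{equation}\label{eq:clip}
a\,P(S^c)+b\,Q(S)\ \ge\ c\,\big[\min\{ra,b\}+\min\{a,rb\}\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $x=P(S^c)$ and $y=Q(S)$. The first inequality of~\eqref{eq:dp} for $S$ and the second for $S^c$ read
\[
x+ry\ge1-\del\qquad\text{and}\qquad rx+y\ge1-\del .
\]
Lower the weights to $a'=\min\{a,rb\}$ and $b'=\min\{ra,b\}$. Since $r\ge1$, we have $a'\le rb'$ and $b'\le ra'$. Hence $(a',b')=u\,(1,r)+v\,(r,1)$ for some $u,v\ge0$,\footnote{For $r>1$ take $u=(rb'-a')/(r^2-1)$ and $v=(ra'-b')/(r^2-1)$. For $r=1$ take $u=a'=b'$ and $v=0$.} and in particular $a'+b'=(u+v)(1+r)$. Therefore
\[
ax+by\ \ge\ a'x+b'y\ =\ u(x+ry)+v(rx+y)\ \ge\ (u+v)(1-\del)\ =\ c\,(a'+b').\qedhere
\]
\end{proof}

\section{Exactly-Tight Composition for \texorpdfstring{$(\eps,\del)$}{(epsilon, delta)}-DP}\label{sec:comp}

Each minimum in~\eqref{eq:clip} has the form of the integrand in~\eqref{eq:risk}. Integrating the lemma over the history therefore bounds the Bayes risk after a round in terms of two Bayes risks before it.

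\begin{theorem}[{Tight adaptive composition~\cite[Theorem~4.6]{cjs}}]\label{thm:main}
Let $\eps_l\ge0$ and $\del_l\in[0,1]$ for $l=1,\dots,k$, and define $\del^{\otimes k}$ by~\eqref{eq:rec}. If round $l$ of an adaptive composition is $(\eps_l,\del_l)$-DP for each $l$, then
\[
\forall t\in\R\ :\quad
\del_{P_{1:k}|Q_{1:k}}(t)\le\del^{\otimes k}(t)
\quad\text{and}\quad
\del_{Q_{1:k}|P_{1:k}}(t)\le\del^{\otimes k}(t).
\]
Moreover, a single non-adaptive sequence of $(\eps_l,\del_l)$-DP mechanisms attains equality for all $t\in\R$.
\end{theorem}

\begin{proof}
Write $m_l$ for the Bayes risk of $(P_{1:l},Q_{1:l})$, so that $m_0(t)=\min\{1,e^t\}=1-\del^{\otimes0}(t)$. Fix $l\ge1$, put $r=e^{\eps_l}$ and $c=(1-\del_l)/(1+r)$, and let $p,q$ be the densities of $P_{1:l-1},Q_{1:l-1}$.

\textbf{The bound.} Let $S\subseteq H_l$. For each history $h$, apply Lemma~\ref{lem:clip} to the pair $(P_l^h,Q_l^h)$ and the set $S_h$, with $a=p(h)$ and $b=e^tq(h)$:
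\begin{align}
P_{1:l}(S^c)+e^tQ_{1:l}(S)
&=\int\big[p(h)\,P_l^h(S_h^c)+e^tq(h)\,Q_l^h(S_h)\big]\,\mu(\mathrm{d}h)\notag\\
&\ge c\int\big[\min\{rp,e^tq\}+\min\{p,re^tq\}\big]\dd\mu .\label{eq:middle}
\end{align}
Taking the infimum over $S$ and using~\eqref{eq:risk} on both sides gives
\begin{equation}\label{eq:step}
m_l(t)\ \ge\ c\,\big[r\,m_{l-1}(t-\eps_l)+m_{l-1}(t+\eps_l)\big].
\end{equation}
Since $c(r+1)=1-\del_l$, recursion~\eqref{eq:rec} says that the functions $1-\del^{\otimes l}$ satisfy~\eqref{eq:step} with equality. The coefficients are non-negative, so $m_k\ge1-\del^{\otimes k}$ by induction. This is the first bound, and exchanging $P$ and $Q$ gives the second.

\textbf{Tightness.} Let round $l$ ignore the history and run the randomized response of~\cite{kov} on one private bit. Its two output distributions, on four points, are
\[
U=(\del_l,\ cr,\ c,\ 0)\qquad\text{and}\qquad V=(0,\ c,\ cr,\ \del_l).
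\]
This pair is $(\eps_l,\del_l)$-DP, because $\sum_j[U_j-rV_j]_+=\sum_j[V_j-rU_j]_+=\del_l$. By~\eqref{eq:risk},
\[
m_l(t)=\int\sum_{j=1}^4\min\{pU_j,\ e^tqV_j\}\dd\mu .
\]
The terms $j=1,4$ vanish, and the terms $j=2,3$ give exactly~\eqref{eq:middle}. So~\eqref{eq:step} is an equality in every round, and $m_k=1-\del^{\otimes k}$. Reversing the four points exchanges $U$ and $V$, so equality holds in the other direction too.
\end{proof}

Unrolling the recursion gives the known closed forms.

\begin{corollary}\label{cor:closed}
Let $Z=Z_1+\dots+Z_k$, where the $Z_l$ are independent, and $Z_l$ equals $\eps_l$ with probability $e^{\eps_l}/(1+e^{\eps_l})$ and $-\eps_l$ otherwise. Then
\[
\forall t\in\R\ :\quad
\del^{\otimes k}(t)=1-\Big(1-\mathbb E\big[1-e^{t-Z}\big]_+\Big)\prod_{l=1}^k(1-\del_l).
\]
\end{corollary}

\begin{proof}
Recursion~\eqref{eq:rec} reads $1-\del^{\otimes l}(t)=(1-\del_l)\,\mathbb E\big[1-\del^{\otimes l-1}(t-Z_l)\big]$. Apply it $k$ times.
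\end{proof}

Writing the expectation as a sum over the $2^k$ choices of signs gives the expression in~\cite[Theorem~1.5]{mv}. For equal parameters, $Z=\eps(2Y-k)$ with $Y\sim\mathrm{Binomial}(k,e^\eps/(1+e^\eps))$, which gives~\cite[Corollary~4.7]{cjs}.

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

\textbf{Laplace transforms.} The proof in~\cite{cjs} combines Steinke's decomposition, the composition theorem of~\cite{zdw}, a convolution formula obtained from the uniqueness of Laplace transforms, and a calculation with derivatives of Dirac deltas. None of these is used above.

\textbf{Simulation.} The proofs in~\cite{kov,mv,steinke} need a channel that turns randomized response into the given pair. Its existence is their main step; in~\cite{mv} it takes Lemmas~3.4--3.6. For adaptive composition one such channel is needed for every history. We fix the test $S$ first, so that a round enters only through the two numbers $P_l^h(S_h^c)$ and $Q_l^h(S_h)$, and there is no channel to construct. These numbers are measurable in $h$ for any Markov kernels, which is why general output spaces require no extra work.

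\textbf{Dominating pairs.} The shortest argument that we can assemble from earlier work has three steps:
\begin{enumerate}
\item[(a)] compute the profile of randomized response and show that it bounds the profile of every $(\eps,\del)$-DP pair, for instance by convexity in $e^t$ as in~\cite{dots};
\item[(b)] prove that such bounds compose adaptively~\cite[Theorem~10]{zdw}, by replacing the last round with its dominating pair, exchanging the order of integration, and then replacing the history;
\item[(c)] compute the profile of the resulting product.
\end{enumerate}
Our proof can be read as a compression of this one. Lemma~\ref{lem:clip} has the content of~(a), but clipping yields it at once as a sum of two minima, with no piecewise formula. In that form, the first replacement in~(b) already \emph{is} the recursion~\eqref{eq:step}. The rest of~(b) reduces to the non-negativity of two coefficients, and the upper bound does not need~(c). Randomized response appears only as the example that shows tightness.

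\section{Laplace and Convolution Identities}\label{sec:identities}

We now turn to the two identities from which~\cite{cjs} derives the recursion. Nothing above depends on this section. Write $\BiLap{g}(s)=\int_\R e^{-st}g(t)\dd t$ for the two-sided Laplace transform, and let
\[
\mathrm E_\alpha(P\|Q):=\int_{\{pq>0\}}p^\alpha q^{1-\alpha}\dd\mu .
\]
For real $\alpha>0$ with $\alpha\ne1$, the R\'enyi divergence is $\mathrm R_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathrm E_\alpha(P\|Q)$, except that it is $+\infty$ when $\alpha>1$ and $P\not\ll Q$.

\begin{theorem}[R\'enyi divergence and the privacy profile]\label{thm:laplace}
Let $P,Q$ be any two distributions. For $\gamma>1$ put $g=\del_{P|Q}$; then $\BiLap{g}(1-\gamma)$ is finite if and only if $\mathrm R_\gamma(P\|Q)$ is. For $0<\gamma<1$ put $g=\del_{P|Q}-1$; then $\BiLap{g}(1-\gamma)$ is always finite. Whenever it is finite, we have, for $\alpha=\gamma+i\omega$ with $\omega\in\R$ and for all $t\in\R$,
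\begin{equation}\label{eq:laplace}
\mathrm E_\alpha(P\|Q)=\alpha(\alpha-1)\,\BiLap{g}(1-\alpha)
\qquad\text{and}\qquad
g(t)=\frac1{2\pi}\int_\R e^{(1-\alpha)t}\,\frac{\mathrm E_\alpha(P\|Q)}{\alpha(\alpha-1)}\dd\omega .
\end{equation}
\end{theorem}

The case $\gamma>1$ contains~\cite[Theorem~3.3]{cjs}. For real orders, the first identity is an instance of the classical integral representations of $f$-divergences~\cite{lv,sv}; see~\cite{bbg} for a version in terms of privacy profiles. Below order $1$ the transform of $\del_{P|Q}$ itself diverges, since $\del_{P|Q}(t)\to1$ as $t\to-\infty$. This is the reason for subtracting $1$.

\begin{theorem}[Composition of privacy profiles]\label{thm:conv}
Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be any two pairs of distributions, and put $\eta=\lim_{t\to\infty}\del_{P_2|Q_2}(t)$. With derivatives taken in the distributional sense, $\ddot\del_{P_2|Q_2}-\dot\del_{P_2|Q_2}$ is a non-negative measure on $\R$ of mass $1-\eta$, and
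\begin{equation}\label{eq:conv}
\del_{P_1\times P_2|Q_1\times Q_2}
=\eta+\del_{P_1|Q_1}\circledast\big(\ddot\del_{P_2|Q_2}-\dot\del_{P_2|Q_2}\big),
\end{equation}
where $\circledast$ denotes convolution. Moreover, $\eta=0$ if and only if $P_2\ll Q_2$.
\end{theorem}

The measure in this theorem is the finite part of the privacy loss distribution~\cite{sommer}. Thus~\eqref{eq:conv} expresses the familiar fact that independent privacy losses add.

\begin{remark}
In~\cite[Theorem~4.2]{cjs}, formula~\eqref{eq:conv} is stated without $\eta$, assuming that each pair is absolutely continuous in at least one direction. That version holds exactly when $P_2\ll Q_2$. For example, take $P_1=Q_1$, $P_2=(\frac12,\frac12)$ and $Q_2=(1,0)$, so that $Q_2\ll P_2$. At $t=0$ the left side of~\eqref{eq:conv} is $\frac12$, while the convolution is $\frac12\del_{P_1|Q_1}(\log2)=0$. The statement of their Theorem~4.6 is unaffected: for randomized response $\eta=\del_l$, and~\eqref{eq:rec} includes this term.
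\end{remark}

\section{Conclusion}

The optimal adaptive composition bound for $(\eps,\del)$-DP follows from one inequality about the two error probabilities of a fixed test. Clipping the weights proves that inequality, and integrating it over the history gives the recursion. Randomized response turns each step into an equality, so the bound cannot be improved at any point of the curve.

\appendix
\section{Appendix}
\subsection{Deferred Proofs for Section~\ref{sec:identities}}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
For $a,b\ge0$, put $g_{a,b}(t)=[a-e^tb]_+$ if $\gamma>1$, and $g_{a,b}(t)=-\min\{a,e^tb\}$ if $0<\gamma<1$. In both cases $g(t)=\int g_{p,q}(t)\dd\mu$ by~\eqref{eq:risk}. When $a,b>0$, splitting the real line at $z=\log(a/b)$ gives, again in both cases,
\begin{equation}\label{eq:scalar}
\int_\R e^{(\alpha-1)t}g_{a,b}(t)\dd t
=\frac{a\,e^{(\alpha-1)z}}{\alpha-1}-\frac{b\,e^{\alpha z}}{\alpha}
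=\frac{a^\alpha b^{1-\alpha}}{\alpha(\alpha-1)} .
\end{equation}
When $ab=0$, the function $g_{a,b}$ vanishes unless $\gamma>1$ and $a>0=b$. In that exceptional case the integral is $+\infty$ at $\alpha=\gamma$.

Now put $(a,b)=(p,q)$ and integrate against $\mu$. At $\alpha=\gamma$ the integrand has constant sign, so Tonelli's theorem applies. For $\gamma>1$ it shows that $\BiLap{g}(1-\gamma)$ is finite exactly when $P(q=0)=0$ and $\mathrm E_\gamma(P\|Q)<\infty$. For $0<\gamma<1$ the transform is always finite, because $p^\gamma q^{1-\gamma}\le p+q$. When it is finite, the double integral converges absolutely for every $\alpha=\gamma+i\omega$. Fubini's theorem and~\eqref{eq:scalar} then give the first identity in~\eqref{eq:laplace}.

The function $t\mapsto e^{(\gamma-1)t}g(t)$ is then integrable, and it is continuous by~\eqref{eq:risk} and dominated convergence. Its Fourier transform $\omega\mapsto\BiLap{g}(1-\alpha)$ has modulus at most $\mathrm E_\gamma(P\|Q)/|\alpha(\alpha-1)|$, which is integrable in $\omega$. Fourier inversion therefore holds at every $t$, and gives the second identity.
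\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $p_j,q_j$ be the densities of $P_j,Q_j$ with respect to $\mu_j$. Letting $t\to\infty$ in~\eqref{eq:risk} gives $\eta=P_2(q_2=0)$, which vanishes exactly when $P_2\ll Q_2$. Restrict $P_2$ to $\{p_2q_2>0\}$, and let $\nu$ be the image of this restriction under $\log(p_2/q_2)$. Then $\nu$ is a measure on $\R$ of mass $1-\eta$.

The minimum below vanishes where $p_2q_2=0$. Elsewhere we factor out $p_2$, and obtain
\begin{equation}\label{eq:mconv}
m_{P_1\times P_2|Q_1\times Q_2}(t)
=\iint\min\{p_1p_2,\ e^tq_1q_2\}\dd\mu_1\dd\mu_2
=\int_\R m_{P_1|Q_1}(t-z)\,\nu(\mathrm{d}z).
\end{equation}
Subtracting from $1$ gives $\del_{P_1\times P_2|Q_1\times Q_2}=\eta+\del_{P_1|Q_1}\circledast\nu$.

It remains to identify $\nu$. Taking $P_1=Q_1$ in~\eqref{eq:mconv} gives $m_{P_2|Q_2}=m_0\circledast\nu$, where $m_0(t)=\min\{1,e^t\}$. The function $m_0$ is bounded and Lipschitz, and $m_0-\dot m_0=\mathbf 1_{\{t>0\}}$ almost everywhere. Hence $\dot m_0-\ddot m_0$ is the unit point mass at $0$, and
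\[
\ddot\del_{P_2|Q_2}-\dot\del_{P_2|Q_2}=(\dot m_0-\ddot m_0)\circledast\nu=\nu .\qedhere
\]
\end{proof}

\end{document}
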